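# Optimal Switching Regret from Static Regret in Adversarial Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays against an oblivious adversary and sees the reward of its own action. It has algorithms with static regret guarantees, and must compete with a benchmark that changes an unknown number of times. Existing black-box reductions for this task need a nearly stationary stochastic environment between changes. For adversarial rewards, optimal adaptive bounds are known only for special action sets. We give a reduction that turns any algorithm with high-probability static regret $cn^p$, $1/2\le p<1$, into one with regret $\tilde O(cL^{1-p}T^p)$ against $L$ segments, without knowing $L$. This yields the optimal $\tilde O(d\sqrt{LT})$ for linear bandits on arbitrary compact action sets, and the rate $\sqrt{LT}$ for bandit convex optimization, contextual bandits and adversarial MDPs. The reduction also handles unknown regret bounds and environments with memory. For $K$-armed bandits with switching costs it gives the optimal $\tilde O((KL)^{1/3}T^{2/3})$.

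## 1. Introduction

Adversarial bandit algorithms are usually compared with the best fixed action. Over a long horizon this is a weak standard, since different actions may be good in different periods. *Switching regret* compares the learner with the best sequence of actions consisting of $L$ constant segments. If static regret $\sqrt T$ is attainable, the natural target is $\sqrt{LT}$. Reaching it has usually required an algorithm designed for the problem at hand and tuned with $L$. We ask whether static regret alone is enough, with no access to the algorithm's internals and no knowledge of $L$.

**Motivation.** In bandit convex optimization and in reinforcement learning with adversarial rewards, static algorithms are already intricate, and one would like to reuse them unchanged. Moreover, $L$ is a property of the comparator. A single reward sequence has a best comparator for every $L$, so there is no correct value to tune for. Finally, the appropriate algorithm may itself change over time, and a change of action may take several rounds to have its full effect.

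**Previous work.** For known $L$, the rate $\sqrt{LT}$ has been obtained for multi-armed bandits (Auer et al., 2002), contextual bandits (Luo et al., 2018), linear bandits on certain norm balls (Luo et al., 2022), and bandit convex optimization (Liu et al., 2025). For unknown $L$, tuning for a single segment gives $L\sqrt T$, and the Bandit-over-Bandit method (Cheung et al., 2019) adds a term of order $T^{3/4}$. Against an adaptive adversary, $\sqrt{LT}$ for all $L$ at once is impossible (Marinov and Zimmert, 2021).

In piecewise-stationary stochastic environments, adaptation to $L$ was achieved by Auer et al. (2019) and Chen et al. (2019), and in black-box form by the MASTER algorithm of Wei and Luo (2021). These methods test whether the environment has changed. Adversarial rewards may change in every round, even when $L=1$.

The closest results concern adversarial rewards. Qian and Wei (2026) combine optimal static and dynamic regret for deterministic losses with a known number of pieces. Rumi et al. (2026) adapt to $L$ in *unconstrained* linear bandits. Zhang (2026) treats unknown $L$ for multi-armed bandits with an oblivious adversary, and we do not claim the multi-armed rate as new. To our knowledge, the question was open for constrained linear bandits, convex bandits, adversarial contextual bandits, adversarial MDPs and switching costs.

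**Contribution.** We give one reduction, `AUDIT`, that settles the dependence on $L$ and $T$ in all these problems, up to logarithmic factors and with high probability. It uses no loss estimates, confidence bounds or stability properties of the base algorithms. Their guarantees need only hold on oblivious sequences. Different segments may call for different base algorithms, whose regret bounds need not be known.

Several ingredients have precedents.

- Dyadic covers are standard in adaptive regret (Daniely et al., 2015), and random probes at many scales appear in the stochastic work above.
- We double the rate of a main learner once probes have gained enough over it. As far as we are aware, Zhang (2026) uses a scheme of this kind for finitely many arms, and we claim no priority for it.
- Paying for a reduced sampling rate with negative regret is the principle of Corral (Agarwal et al., 2017).
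- Judging a possibly wrong model only by its reward shortfall follows Maillard et al. (2013).
- Our weight update is a Prod-type rule (cf. Zimmert and Marinov, 2024) with fixed share (Herbster and Warmuth, 1998).
- Batching against memory is due to Arora et al. (2012).

**Outline.** Sections 2 and 3 describe the setting and the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions.

## 2. Setting

**Environment.** In rounds $t=1,\dots,T$ the learner chooses an action $x_t$ from an arbitrary set. An action may be a whole policy. Before play, the adversary fixes maps $\Phi_1,\dots,\Phi_T$. The *outcome* $\Phi_t(x,\xi_t)$ consists of a reward in $[0,1]$ and an arbitrary side observation, where the $\xi_t$ are independent noise variables. We write $f_t(x)$ for the mean reward.

The environment has a known *memory* $h\ge0$. Round $t$ is *settled* if $t>h$ and $x_{t-h}=\dots=x_t$. In a settled round the learner receives $\Phi_t(x_t,\xi_t)$. In any other round its reward is an arbitrary number in $[0,1]$, which may depend on the past. The reward received is denoted by $r_t$. The usual oblivious adversary is the case $h=0$.

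We take $T$ to be a power of two, padding with zero rounds if necessary. A *dyadic interval* is a set $\{k2^j+1,\dots,(k+1)2^j\}$.

**Base algorithms.** The learner can start fresh copies of $M$ base algorithms. A copy always has a *pending action*, the one it would play next. This action changes only when the copy is handed an outcome. Given $\delta\in(0,1)$, set
$$\delta_0=\delta/(MT)^8,\qquad \iota=\ln(1/\delta_0),\qquad J=1+\log_2T\le\iota .$$

A *benchmark* is a fixed sequence $g_1,\dots,g_T\in[0,1]$, unknown to the learner. Let $c\ge1$ and $p\in[1/2,1)$. A base algorithm is *$(c,p)$-valid* on an interval if the following holds for all fixed rounds $t_1<\dots<t_n$ in that interval. A fresh copy that plays $x_1,\dots,x_n$ and is handed the outcomes $\Phi_{t_k}(x_k,\xi_{t_k})$ satisfies
$$\sum_{k=1}^n\big(g_{t_k}-f_{t_k}(x_k)\big)\le cn^p$$
with probability at least $1-\delta_0$. When $g_t=f_t(u)$ for a fixed $u$, this is an ordinary static regret bound.

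**Problem description.** Suppose the rounds can be partitioned into $L$ fixed intervals, called *segments*, such that some base algorithm is $(c_i,p_i)$-valid on segment $i$. The learner does not know the segments, their number, the valid algorithms or the pairs $(c_i,p_i)$. Its regret is
$$\Delta=\sum_{t=1}^T(g_t-r_t).$$
Switching regret is the case $g_t=f_t(u_t)$ with $u_t$ constant on each segment. The learner may exceed the benchmark, so $g_t=\alpha f_t(u_t)$ with $\alpha<1$ is covered too.

## 3. Algorithm

**High-level overview.** The subroutine `Track` (Algorithm 1) has a rate $\varepsilon$. It follows an adviser at a cost of about $\varepsilon$ per step while trying base algorithms on prescribed intervals. A copy that performs badly is replaced by one that is trained half as often.

`AUDIT` (Algorithm 2) works in phases. In each phase a *leader*, which is an instance of `Track` with rate $\lambda$, controls half of the time. The rest goes to *auditors* with rates $\varepsilon\ge\lambda$, which use the leader as their adviser. The auditor of rate $\varepsilon$ examines each interval only with probability $\lambda/\varepsilon$, so it costs about $\lambda$ per round. Once the auditors have earned substantially more than the leader, $\lambda$ is doubled. An unnecessary doubling is paid for by the surplus that triggered it.

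**Details.** Let $N=1+JM$. Let $\ell_\varepsilon$ be the smallest power of two that is at least $\max\{1,h/\varepsilon\}$. The initial rate $\lambda_0$ must satisfy
$$\ell_{\lambda_0}\le M\lambda_0^2T,\qquad \lambda_0\le 1/(16N).\tag{1}$$
Finally, $K_0$ is a sufficiently large absolute constant.

---

**Algorithm 1: `Track`$(\varepsilon,\mathcal I)$**

*Input:* a rate $\varepsilon\in[(MT)^{-1/2},1/(16N)]$ and a family $\mathcal I$ of at most $2T$ intervals of steps, arranged in $J$ layers of disjoint intervals. An advised action $a_s$ is supplied in each step $s$.

Discard the intervals shorter than $1/\varepsilon$. Set $\beta=16\varepsilon^2$ and $q_0=1/(2JM)$. Let $w$ be uniform on $N$ *arms*: arm $0$, and one arm for each pair of a layer and a base algorithm. Give each pair its own subinterval of $[1/2,1]$ of length $q_0$. In step $s$:

1. For each interval $I$ that begins and each base algorithm, create a *candidate* that lives during $I$. It has a fresh copy, training rate $q=q_0$ and debt $0$.
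2. Each arm proposes the pending action of its living candidate, or $a_s$ if it has none. Arm $0$ always proposes $a_s$. If no candidate is alive, play $a_s$ and skip lines 3 and 4.
3. Draw $U_s$ uniformly from $[0,1]$, play as follows, and let $r$ be the reward.
   - *Selection step:* if $U_s<1/2$, play the proposal of an arm $k\sim w$ and set $w\leftarrow(1-\varepsilon r-N\beta)w+\varepsilon r\,e_k+\beta\mathbf 1$.
   - *Training step:* if $U_s$ lies in the initial part, of length $q$, of a living candidate's subinterval, play its pending action and hand it the outcome.
   - Otherwise, play the proposal of an arm drawn from $w$.
4. Each living candidate adds
$$d_s=2qr\,\mathbb 1\{\text{selection step}\}-r\,\mathbb 1\{\text{it was trained}\}$$
to its debt. If the debt exceeds $35\iota\varepsilon|I|$, the candidate starts a new *stage*: it takes a fresh copy, halves $q$ and resets its debt to $0$.

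---

**Algorithm 2: `AUDIT`**

For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ run the following phase with fresh randomness.

1. Let $E=\{\lambda,2\lambda,4\lambda,\dots\}\cap(0,1/(16N)]$. Cut the remaining rounds into *slots* of length $\ell_\lambda$. Independently give each slot to the leader with probability $1/2$, and otherwise to the auditor of a uniformly random rate in $E$.
2. For each $\varepsilon\in E$, independently *mark* with probability $\lambda/\varepsilon$ each dyadic interval of remaining rounds whose length lies in $[\ell_\varepsilon,\lambda T/\varepsilon]$.
3. The leader's *batches* are its slots. It runs `Track` with rate $\lambda$, all dyadic subintervals of $[1,T/\ell_\lambda]$, and an arbitrary constant advice.
4. Auditor $\varepsilon$ cuts its slots into batches of length $\ell_\varepsilon$. It runs `Track`$(\varepsilon,\mathcal I_\varepsilon)$, advised by the leader's pending action. Each interval marked for $\varepsilon$ contributes to $\mathcal I_\varepsilon$ the interval of this auditor's batches that it contains. The length of the marked interval determines the layer.
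5. A batch is one step of its owner, whose action is played throughout the batch. Afterwards the owner is handed the outcome of one *sample round*, drawn uniformly from all but the first $h$ rounds of the batch.
6. Let $\Gamma$ be the reward collected so far in this phase in auditor slots, minus that collected in leader slots. End the phase after the first slot at which $\Gamma\ge K_0\iota^4M\lambda T$.

---

For $h=0$, slots and batches are single rounds. At most $(J+1)JM$ copies are alive at any time, and the reduction runs in polynomial time if the base algorithms do.

## 4. Main result

For segment $i$ and $\varepsilon\in(0,1]$ define
$$b_i(\varepsilon)=(c_i\varepsilon^{-p_i})^{1/(1-p_i)},\qquad B_i(\varepsilon)=\ell_\varepsilon\, b_i(\varepsilon),\qquad B_{\max}=\max_iB_i .$$

**Theorem 1.** *Fix a benchmark and segments as in Section 2, and any $\varepsilon\in[\lambda_0,1]$. With probability at least $1-\delta$, the regret of `AUDIT` satisfies*
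$$\Delta\le O(\iota^6)\Big(M\varepsilon T+\sum_{i=1}^LB_i(\varepsilon)+B_{\max}(\lambda_0)\Big).$$

*In particular:*

*(a) If $h=0$, $M=1$ and all segments have the same known $(c,p)$, then $\lambda_0=cT^{p-1}$ gives*
$$\Delta=\tilde O\big(cL^{1-p}T^p\big).$$

*(b) If $h=0$ and all $p_i=1/2$, then for any $c_0\ge1$, $\lambda_0=c_0/\sqrt{MT}$ gives*
$$\Delta=\tilde O\Big(\sqrt{MT}\,\Big(\sqrt{\textstyle\sum_i c_i^2}+c_0+\max_i c_i^2/c_0\Big)\Big).$$

*(c) If $h\ge1$, $M=1$ and all segments have the same known $(c,1/2)$, then $\lambda_0=(2hc^2/T)^{1/3}$ gives*
$$\Delta=\tilde O\big((hc^2L)^{1/3}T^{2/3}\big).$$

The three cases follow by taking $\varepsilon=c(L/T)^{1-p}$, $\varepsilon=\max\{\lambda_0,(\sum_ic_i^2/(MT))^{1/2}\}$ and $\varepsilon=L^{1/3}\lambda_0$. Each choice of $\lambda_0$ meets the first condition in (1). If the second fails, or if $\varepsilon>1$, the stated bound follows from $\Delta\le T$. The algorithm does not depend on the benchmark, so a union bound covers the best comparators for all $L$ simultaneously.

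**Applications.** Each cited algorithm has the stated static regret over $n$ rounds with probability $1-\delta$, up to factors polylogarithmic in $n$, $1/\delta$ and the problem size. The doubling trick removes knowledge of $n$. An unfinished block can be padded with constant rewards, so it obeys the same bound.

| Adversarial problem | Static regret | `AUDIT`, $L$ unknown |
|---|---|---|
| Linear bandits, any compact set in $\mathbb R^d$ | $d\sqrt n$ (Zimmert and Lattimore, 2022) | $d\sqrt{LT}$ |
| Bandit convex optimization in $\mathbb R^d$ | $d^{3.5}\sqrt n$ (Fokkema et al., 2024) | $d^{3.5}\sqrt{LT}$ |
| Contextual bandits, $K$ arms, policy class $\Pi$ | $\sqrt{Kn\ln\lvert\Pi\rvert}$ (Beygelzimer et al., 2011) | $\sqrt{KLT\ln\lvert\Pi\rvert}$ |
| Layered episodic MDPs, horizon $H$, $S$ states, $A$ actions, unknown transitions, bandit feedback | $HS\sqrt{An}$ (Jin et al., 2020) | $HS\sqrt{ALT}$ |

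In the last row, the transition kernel may also change from one segment to the next.

A unit switching cost is, after rescaling, the case $h=1$. Exp3.P (Auer et al., 2002) has $c=\tilde O(\sqrt K)$, so (c) gives $\tilde O((KL)^{1/3}T^{2/3})$. For general $h$, (c) bounds policy regret, since the comparator has at most $hL$ unsettled rounds.

**Comparison with earlier bounds.** For unknown $L$, the generic methods recalled above give $\min\{L\sqrt T,\sqrt{LT}+T^{3/4}\}$. At $L=T^{1/4}$ this is $T^{3/4}$, whereas Theorem 1 gives $T^{5/8}$. Compared with MASTER, $L$ counts only changes of the comparator, and rewards may vary arbitrarily within a segment.

**Optimality.** Concatenating $L$ independent hard instances of length $\lfloor T/L\rfloor$ shows that (a) is optimal up to logarithms whenever the static bound is. This gives optimality in $L$ and $T$ throughout the table, and in $d$ for linear bandits, where the static lower bound is $\Omega(d\sqrt n)$ (Dani et al., 2007). The lower bound $\tilde\Omega(K^{1/3}n^{2/3})$ of Dekel et al. (2014) does the same for switching costs.

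The last term in (b) is the price of not knowing the coefficients. It is paid once, regardless of $L$, and the next result, with $R=c_0\sqrt T$, shows that it is necessary.

**Proposition 2.** *Let $K\le R\le KT/9$. There are two base algorithms for the $(K+1)$-armed bandit, and an instance with $L=1$ and $(c_1,p_1)=(1,1/2)$, with the following property. Any learner with expected regret at most $R$ on this instance has expected regret at least $KT/(48R)$ on some instance with $L\le3$, $p_i=1/2$ and $c_i^2\le K$.*

## 5. Regret analysis of the `AUDIT` strategy

Section 5.1 shows that `Track` competes with the benchmark on its intervals and with its adviser elsewhere. Section 5.2 applies this to the leader and the auditors. Section 5.3 proves Proposition 2.

Distinguishing whether $x\ge(c_i/\varepsilon)^{1/(1-p_i)}$ gives the first fact below. The others follow from $c_i\ge 1$ and $p_i\ge1/2$.
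$$c_ix^{p_i}\le\varepsilon x+b_i(\varepsilon)\ \ (x\ge0),\qquad b_i(\varepsilon)\ge1/\varepsilon,\qquad \varepsilon B_i(\varepsilon)\text{ is nonincreasing}.\tag{2}$$

Besides the Azuma–Hoeffding inequality, we use the following standard bounds. Each fails with probability at most $\delta_0$.

- **(F)** (Freedman) If martingale differences are bounded by $2$ and their conditional variances sum to at most a constant $V$, then all partial sums are at most $2\sqrt{V\iota}+2\iota$.
- **(C)** (Chernoff) A sum $X$ of independent variables in $[0,\rho]$ satisfies $X\le2\mathbb EX+\rho\iota$. Likewise, $\mathbb EX\le2X+2\rho\iota$.

### 5.1. `Track` competes with the benchmark and the adviser

Run `Track`$(\varepsilon,\mathcal I)$ on a fixed sequence of at most $T$ settled rounds, with a fixed sequence of advised actions. In this subsection $f$ and $g$ are indexed by steps. Write $m_s=f_s(a_s)$ and $\|\mathcal I\|=\sum_{I\in\mathcal I}|I|$.

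Call $I\in\mathcal I$ *good* if all its steps take place and their rounds lie in one segment $i$. In that case write $b_I=b_i$.

**Lemma 3.** *With probability at least $1-7JMT^2\delta_0$, for every step $\tau$ and every collection $\mathcal C$ of disjoint good intervals,*
$$\sum_{s\le\tau}\big(f_s(x_s)-m_s\big)\ge\sum_{s\le\tau,\ s\in\bigcup\mathcal C}(g_s-m_s)-200\iota^2M\varepsilon\|\mathcal I\|-11\iota\Big(\frac1\varepsilon+\sum_{I\in\mathcal C}b_I(\varepsilon)\Big).$$

*Proof.* A discarded interval contributes at most $|I|<1/\varepsilon\le b_I(\varepsilon)$ to the first sum on the right. We may therefore assume that $\mathcal C$ contains none.

Call a step *covered* if some candidate is alive. Let $y_{s,k}$ be the mean reward of the proposal of arm $k$, and put $v_s=\sum_kw_{s,k}y_{s,k}$. In an uncovered step, $y_{s,k}=v_s=m_s$ for all $k$.

**Control of the weights.** The update keeps $w$ a probability vector with entries at least $\beta$. In a selection step,
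$$\frac{w_{s+1,k}}{w_{s,k}}=1+z+u,\qquad z=\frac{\beta}{w_{s,k}}\le1,\qquad u=\varepsilon r\Big(\frac{\mathbb 1\{k\text{ drawn}\}}{w_{s,k}}-1\Big)-N\beta .$$
Since $N\beta\le\varepsilon\le1/16$, we have $u\ge-1/8$. Conditionally on the past and on the step being a selection step,
$$\mathbb Eu=\varepsilon(y_{s,k}-v_s)-N\beta\in[-\tfrac18,\tfrac18],\qquad \mathbb Eu^2\le \frac{2\varepsilon^2}{w_{s,k}}+2N^2\beta^2=\frac z8+2N^2\beta^2 .$$
Apply the identity $\frac1{a+u}=\frac1a-\frac u{a^2}+\frac{u^2}{a^2(a+u)}$ with $a=1+z$. Using $1/a\le1-z/2$ and $|1-a^{-2}|\le2z$,
$$\mathbb E\frac{w_{s,k}}{w_{s+1,k}}\le1-\frac z2-\mathbb Eu+\frac z4+2\,\mathbb Eu^2\le1-\varepsilon(y_{s,k}-v_s)+2N\beta .$$

A covered step is a selection step with probability $1/2$, and otherwise $w$ is unchanged. Hence, over the covered steps of a fixed interval $W$, the product of the factors
$$\frac{w_{s,k}}{w_{s+1,k}}\exp\Big(\frac\varepsilon2(y_{s,k}-v_s)-N\beta\Big)$$
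has mean at most $1$. The weight ratios telescope to at least $\beta\ge e^{-\iota}$. Markov's inequality and a union bound give, for all $k$ and $W$,
$$\sum_{s\in W}(y_{s,k}-v_s)\le32N\varepsilon\cdot\#\{\text{covered steps in }W\}+4\iota/\varepsilon.\tag{3}$$

**Control of one stage.** Consider a candidate on an interval $I$ of length $n\ge1/\varepsilon$. Since $d_s\le2q$, a stage can end only if $q>2\varepsilon$. So every stage has $q\ge\varepsilon$, and hence $qn\ge1$. Also, there are at most $J$ stages.

Let $I$ be good, and take the candidate whose base algorithm is $(c,p)$-valid there. Write $y_s$ for the mean reward of its proposal and $b=b_I(\varepsilon)$. Fix a stage with rate $q$, condition on the history at its start, and set $\rho_q=\iota\varepsilon n/q$.

If the stage never ended, its training steps would be determined by the variables $U_s$ alone. These are independent of the noise and of the copy's randomness. Validity therefore applies to this sequence of steps, and by a union bound to all its prefixes. The actual stage uses one of these prefixes.

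Let $W$ be any initial part of the stage, containing $k$ training steps. Three applications of (F), the last using $\mathbb E d_s^2\le2q$, give
$$k\le5\iota qn,$$
$$q\sum_{s\in W}(g_s-y_s)\le ck^p+3\sqrt{qn\iota}+2\iota,$$
$$\sum_{s\in W}d_s\le q\sum_{s\in W}(v_s-y_s)+3\sqrt{qn\iota}+2\iota .$$
Because $p\ge1/2$, (2) yields $ck^p/q\le c(k/q^2)^p\le b+5\rho_q$. By the AM–GM inequality and $\varepsilon n\ge1$,
$$(3\sqrt{qn\iota}+2\iota)/q\le1/\varepsilon+5\rho_q\le b+5\rho_q.$$
Thus
$$\sum_{s\in W}(g_s-y_s)\le2b+10\rho_q.\tag{4}$$
If $W$ is a whole stage that ended through its debt, then also $\sum_{s\in W}(v_s-y_s)\ge35\rho_q-b-5\rho_q$. Subtracting this from (4),
$$\sum_{s\in W}(g_s-v_s)\le3b-20\rho_q=3b-10\rho_{q/2}.\tag{5}$$

**Summing over stages.** Take any prefix $I'$ of $I$. Apply (5) to all its stages but the last, and (4) and (3) to the last. The term $10\rho_q$ in (4) is cancelled by the preceding stage, unless $q=q_0$. Since $\rho_{q_0}=2JM\iota\varepsilon n$,
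$$\sum_{s\in I'}(g_s-v_s)\le7\iota\, b_I(\varepsilon)+84\iota^2M\varepsilon|I|.\tag{6}$$

**The cost of training.** Let $D_s\in[-1,1]$ be the sum of the increments $d_s$ over all living candidates. Both $D_s$ and $v_s-f_s(x_s)$ have conditional mean $\sum q\,(v_s-y_s)$, where the sum is over these candidates.

A stage never accumulates more debt than $35\iota\varepsilon|I|+1\le36\iota\varepsilon|I|$. Hence $\sum_{s\le\tau}D_s\le36\iota^2M\varepsilon\|\mathcal I\|$. Applying (F) to $v_s-f_s(x_s)-D_s$ with $V=4\|\mathcal I\|$ gives
$$\sum_{s\le\tau}\big(v_s-f_s(x_s)\big)\le37\iota^2M\varepsilon\|\mathcal I\|+6\iota/\varepsilon.\tag{7}$$

**Combining the estimates.** Use (6) on the members of $\mathcal C$, and (3) with $k=0$ on the at most $|\mathcal C|+1$ remaining stretches. Adding (7) gives the claim. We used at most $NT^2$ events for (3), at most $T+3$ for each of at most $2MTJ$ stages, and one for (7). ∎

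### 5.2. Analysis of the phases

Round the rate in Theorem 1 up to a value $\varepsilon^\star=2^k\lambda_0$. This at most doubles the bound. We may assume $\varepsilon^\star\le1/(16N)$, since otherwise the bound exceeds $T$.

A phase can end by the test only if $K_0\iota^4M\lambda\le1$. Hence all rates stay below $1/(16N)$, and both $|E|$ and the number of phases are at most $J$.

Fix a phase with rate $\lambda$, condition on its past, and put $Z=M\lambda T$. By (1), for all $\varepsilon\in E$,
$$\ell_\varepsilon/\varepsilon\le Z,\qquad\sqrt{T\ell_\lambda}\le Z.\tag{8}$$
The leader and the auditors are handed only settled outcomes, and none of them uses $\Gamma$. We may therefore imagine the phase continuing until round $T$. Sums below run from the start of the phase to the end $\tau$ of a slot. By a union bound, all estimates hold for every $\tau$, including the true end of the phase.

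Let $m_t$ be the mean reward in round $t$ of the leader's pending action. Let $\mathcal L$ consist of the leader's slots, its sample rounds, the noise in those rounds and its internal randomness. Then $\mathcal L$ determines every $m_t$. Conditioning on $\mathcal L$ does not affect the marks, the division of the other slots among the auditors, or any randomness in those slots. This uses the obliviousness of the adversary.

**Initial decomposition.** Define
$$G=\sum_{\text{auditor slots}}(g_t-m_t),\qquad G^\circ=\sum_{\text{leader slots}}(g_t-m_t),\qquad Y_\varepsilon=\sum_{\text{slots of auditor }\varepsilon}\big(f_t(x_t)-m_t\big),$$
and $Y=\sum_\varepsilon Y_\varepsilon$. Let $\Delta_\lambda$ be the regret in the phase. We collect four error estimates.

1. By (C), the intervals marked for $\varepsilon$ have total length at most $3\iota\lambda T/\varepsilon$.
2. The action changes only between slots or at the boundary of a batch inside a marked interval. Since $h/\ell_\varepsilon\le\varepsilon$, estimate 1 shows that only $O(\iota^2Z)$ rounds are unsettled.
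3. By Azuma–Hoeffding and (8), a martingale with at most $T/\ell$ increments of size $O(\ell)$, where $\ell\le\ell_\lambda$, is $O(\iota Z)$ in absolute value.
4. For a batch of length $\ell$ with sample round $\sigma$, and fixed numbers $\varphi_t\in[-1,1]$, we have $|\ell\,\mathbb E\varphi_\sigma-\sum_t\varphi_t|\le2h$. These biases total $O(\iota Z)$ over the leader's batches, and also over one auditor's batches inside marked intervals.

Give auditor slots the sign $+$ and leader slots the sign $-$. The sign of a slot is independent of the leader's past and of its pending action. So estimate 3 applies to $\sum\pm m_t$ and to $\sum\pm(g_t-m_t)=G-G^\circ$. Estimates 2 and 3 allow us to replace $r_t$ by $f_t(x_t)$ at a cost of $O(\iota^2Z)$. Therefore
$$\Gamma=Y+O(\iota^2Z),\qquad\Delta_\lambda=2G-Y+O(\iota^2Z)=2G^\circ-Y+O(\iota^2Z).\tag{9}$$

**The gain of an auditor.** Let $\mathcal C$ be a collection of disjoint intervals marked for $\varepsilon$, each inside a segment. Suppose $\mathcal C$ is determined by $\mathcal L$ and the marks. Let $G(\mathcal C)$ be the part of $G$ coming from rounds in $\bigcup\mathcal C$, and write $B_I=B_i$ for $I$ in segment $i$. We claim that
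$$Y_\varepsilon\ge\frac{G(\mathcal C)}{|E|}-11\iota\sum_{I\in\mathcal C}B_I(\varepsilon)-O(\iota^3Z).\tag{10}$$

Condition on $\mathcal L$, the marks, the owners of all slots and all sample rounds. Then Lemma 3 applies to auditor $\varepsilon$. Multiply it by $\ell_\varepsilon$ and use estimate 1 and (8). With $\sigma$ ranging over this auditor's sample rounds up to $\tau$,
$$\ell_\varepsilon\sum_\sigma\big(f_\sigma(x_\sigma)-m_\sigma\big)\ge\ell_\varepsilon\sum_{\sigma\in\bigcup\mathcal C}(g_\sigma-m_\sigma)-11\iota\sum_{I\in\mathcal C}B_I(\varepsilon)-O(\iota^3Z).$$

The action of a batch is chosen independently of its sample round, and it equals the advice outside marked intervals. By estimates 3 and 4, the left side is $Y_\varepsilon+O(\iota Z)$.

For the first sum on the right, condition only on $\mathcal L$ and the marks. The auditor slots then contribute independent terms of size at most $\ell_\lambda$, and each slot belongs to auditor $\varepsilon$ with probability $1/|E|$. By estimates 3 and 4, this sum is $G(\mathcal C)/|E|+O(\iota Z)$. This proves (10).

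Taking $\mathcal C=\emptyset$ and using (9), we get
$$Y_\varepsilon\ge-O(\iota^3Z),\qquad Y\ge-O(\iota^4Z),\qquad\Gamma\ge-O(\iota^4Z).\tag{11}$$

**Phases with $\lambda\ge\varepsilon^\star$.** In the leader's own time, each segment is a union of at most $2J$ dyadic intervals. Apply Lemma 3 to the leader with all these intervals as $\mathcal C$. They cover all its steps, so the advice cancels. With estimates 3 and 4,
$$G^\circ\le22\iota^2\sum_iB_i(\lambda)+O(\iota^3Z).$$
By (9), (11) and $B_i(\lambda)\le B_i(\varepsilon^\star)$, there is an absolute constant $C_1$, independent of $K_0$, such that
$$\Delta_\lambda\le44\iota^2\sum_iB_i(\varepsilon^\star)+C_1\iota^4M\lambda T-\max\{\Gamma,0\}.$$
Choose $K_0\ge2C_1$. In a phase ended by the test, $\Gamma$ cancels the middle term of the next phase. Only the middle term of the phase $\lambda=\varepsilon^\star$ remains, so
$$\sum_{\lambda\ge\varepsilon^\star}\Delta_\lambda\le O\Big(\iota^4M\varepsilon^\star T+\iota^3\sum_iB_i(\varepsilon^\star)\Big).\tag{12}$$

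**Phases with $\lambda<\varepsilon^\star$.** At the true end $\tau$ of the phase, $\Gamma\le K_0\iota^4Z+\ell_\lambda$. By (9) and (11), every $Y_\varepsilon$ is then at most $O(\iota^4Z)$. So (10) becomes
$$G(\mathcal C)\le11\iota^2\sum_{I\in\mathcal C}B_I(\varepsilon)+O(\iota^5Z).\tag{13}$$

Partition the rounds from the start of the phase to $T$ into *pieces*. These are the maximal dyadic intervals that lie in one segment and have length at most $\lambda T/\varepsilon^\star$. At most $\varepsilon^\star/\lambda$ pieces have exactly this length, and each segment contains at most $2J$ shorter ones. By (2),
$$\sum_{\text{pieces }I}B_I(\varepsilon^\star)\le2J\sum_iB_i(\varepsilon^\star)+B_{\max}(\lambda).\tag{14}$$

Let $G_I$ be the sum of $g_t-m_t$ over all rounds of $I$ in auditor slots. The *class* of $I$ is the smallest $\varepsilon\in E$ with $\varepsilon\le\varepsilon^\star$ and
$$G_I\ge22\iota^2B_I(\varepsilon),$$
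if there is one. Both $G_I$ and the class are determined by $\mathcal L$, so they are independent of the marks. We bound $G$ in three parts.

*Completed pieces without a class.* Each has $G_I<22\iota^2B_I(\varepsilon^\star)$. Their total is at most $22\iota^2$ times the right side of (14).

*Completed pieces of class $\varepsilon$.* A piece of class $\varepsilon$ satisfies $\ell_\varepsilon\le G_I\le|I|\le\lambda T/\varepsilon$. It is therefore marked for $\varepsilon$ with probability $\lambda/\varepsilon$. List the pieces of this class in time order. Those completed by $\tau$ form a prefix of the list, and we take a union bound over all prefixes.

Apply (13) to the marked pieces of the prefix. By the definition of the class, the first term on the right is at most half of the left side. Hence
$$\sum_{\text{marked}}G_I\le O(\iota^5Z).\tag{15}$$
If $\varepsilon=\lambda$, all pieces of the class are marked. If $\varepsilon>\lambda$, minimality of the class and (2) give
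$$0\le G_I<22\iota^2B_I(\varepsilon/2)\le44\iota^2\,\frac\lambda\varepsilon\,B_{\max}(\lambda).$$
Apply (C), conditionally on $\mathcal L$, to the variables $G_I\mathbb 1\{I\text{ marked}\}$, and multiply by $\varepsilon/\lambda$. In both cases, (15) shows that the whole prefix contributes at most
$$O\big(\iota^5M\varepsilon T+\iota^3B_{\max}(\lambda)\big).$$

*The piece cut by $\tau$.* If there is one, it is longer than a slot, so it is marked for $\lambda$. Apply (13) with $\varepsilon=\lambda$ and $\mathcal C=\{I\}$, taking a union bound over the pieces $I$. Its contribution is at most $O(\iota^5Z+\iota^2B_{\max}(\lambda))$.

Summing the three parts over all classes, and using (9) and (11),
$$\Delta_\lambda\le O(\iota^5)\Big(M\varepsilon^\star T+\sum_iB_i(\varepsilon^\star)+B_{\max}(\lambda)\Big).\tag{16}$$

**Conclusion of the proof.** Sum (16) over at most $\iota$ phases, use $B_{\max}(\lambda)\le B_{\max}(\lambda_0)$, and add (12). This gives the bound of Theorem 1.

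Lemma 3 was applied at most $J(J+1)$ times. For each phase and auditor, (10) was used for at most $2T+1$ collections and $T$ values of $\tau$. In all, fewer than $30MT^5$ events of probability at most $\delta_0$ were excluded. Since (1) implies $T\ge256$, the failure probability is at most $\delta$. ∎

### 5.3. Proof of Proposition 2

Rewards are deterministic and $g_t=\max_xf_t(x)$. In the first instance, arm $0$ pays $1/2$ and arms $1,\dots,K$ pay $0$. The first base algorithm always plays arm $0$. The second tries arms $1,\dots,K$ in turn and keeps the first that pays $1$.

A learner with expected regret at most $R$ plays nonzero arms at most $2R$ times in expectation. Take $m=\lceil8R/K\rceil\le9R/K$ disjoint windows of length $\lfloor T/m\rfloor$. For some window $W$ and some arm $k\ge1$, the probability of playing $k$ during $W$ is at most $2R/(mK)\le1/4$.

In the second instance, let arm $k$ pay $1$ during $W$. The first base algorithm has no regret outside $W$. On any $n$ rounds of $W$, the second has regret at most $\min\{n,K\}\le\sqrt{Kn}$. The two instances look identical until $k$ is played in $W$. The expected regret on the second is therefore at least $\frac34\cdot\frac12\lfloor T/m\rfloor\ge KT/(48R)$. ∎

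## 6. Outlook

We have not optimized the logarithmic factors, and the constants are too large for practical use. Obliviousness cannot be dropped, by the lower bound of Marinov and Zimmert (2021), but other assumptions may be removable. Our proof needs high-probability guarantees from the base algorithms, and we do not know whether bounds in expectation suffice. The memory $h$ is assumed known. The test in `AUDIT` also uses observed rewards, so dueling bandits and partial monitoring would need another way to compare the auditors with the leader.

## References

- Agarwal, A., Luo, H., Neyshabur, B., Schapire, R. (2017). Corralling a band of bandit algorithms. *COLT*.
- Arora, R., Dekel, O., Tewari, A. (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
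- Auer, P., Gajane, P., Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L., Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chen, Y., Lee, C.-W., Luo, H., Wei, C.-Y. (2019). A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. *COLT*.
- Cheung, W. C., Simchi-Levi, D., Zhu, R. (2019). Learning to optimize under non-stationarity. *AISTATS*.
- Dani, V., Hayes, T., Kakade, S. (2007). The price of bandit information for online optimization. *NIPS*.
- Daniely, A., Gonen, A., Shalev-Shwartz, S. (2015). Strongly adaptive online learning. *ICML*.
- Dekel, O., Ding, J., Koren, T., Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J. (2024). Online Newton method for bandit convex optimisation. *COLT*.
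- Herbster, M., Warmuth, M. (1998). Tracking the best expert. *Machine Learning*.
- Jin, C., Jin, T., Luo, H., Sra, S., Yu, T. (2020). Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*.
- Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., Akhavan, A. (2025). Non-stationary bandit convex optimization: a comprehensive study. Preprint.
- Luo, H., Wei, C.-Y., Agarwal, A., Langford, J. (2018). Efficient contextual bandits in non-stationary worlds. *COLT*.
- Luo, H., Zhang, M., Zhao, P., Zhou, Z.-H. (2022). Corralling a larger band of bandits: a case study on switching regret for linear bandits. *COLT*.
- Maillard, O.-A., Nguyen, P., Ortner, R., Ryabko, D. (2013). Optimal regret bounds for selecting the state representation in reinforcement learning. *ICML*.
- Marinov, T., Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
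- Qian, J., Wei, C.-Y. (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- Rumi, A., Jacobsen, A., Cesa-Bianchi, N., Vitale, F. (2026). Parameter-free dynamic regret for unconstrained linear bandits. arXiv:2603.25916.
- Wei, C.-Y., Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.
- Zhang, M. (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zimmert, J., Lattimore, T. (2022). Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.
- Zimmert, J., Marinov, T. (2024). PRODuctive bandits: importance weighting no more. *NeurIPS*.
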